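# Convergence criterion of Newton's method for singular systems in normed spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonsingular systems, the constant in Kantorovich's criterion is the same in all norms. We show that for systems with constant rank derivatives between finite-dimensional real normed spaces, it is governed by the geometry of the target. We consider undamped Newton iterations in which a scale-invariant rule selects the residual of the linearized system and the step has least norm. If the residual is minimized in the given norm, a Kantorovich criterion holds if and only if that norm is 2-uniformly convex, and the best constant lies between $c/12$ and $2c$, where $c$ is the convexity constant. For every rule, the best constant is at most $9/T^2$, where $T$ is the type 2 constant of the dual of the target. Hence some rule has a dimension-free criterion in $\ell_p^m$ if and only if $1<p\le2$. In $\ell_1^m$ the best constant is $0$ for $\ell_1$ minimization, asymptotic to $1/m$ for least squares, and of order $1/\log m$ for the best rule.

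*Keywords:* Newton's method; Singular system; Generalized inverse; Uniform convexity; Rademacher type

## 1. Introduction

Let $f$ be a continuously differentiable map from an open subset $G$ of $\mathbb X$ to $\mathbb Y$, where $\mathbb X$ and $\mathbb Y$ are finite-dimensional real normed spaces. When $f'$ is not invertible, the system $f(x)=0$ is usually treated by Newton's method in the form
$$x_{n+1}=x_n-f'(x_n)^\dagger f(x_n),\qquad n=0,1,\dots,\tag{1.1}$$
where $\dagger$ denotes the Moore–Penrose inverse.

For invertible derivatives, the criteria of Kantorovich [11] and Smale [17], and their unification by Wang [18], hold with the same constants in every Banach space. For singular systems in Euclidean spaces, criteria of this kind are due to Dedieu and Shub [5], Dedieu and Kim [4], and Xu and Li [19]. Another line of work [1,7,8,9,12] assumes an additional inequality such as
$$\|f'(y)^\dagger(I-f'(x)f'(x)^\dagger)f(x)\|\le\kappa\|x-y\|,\qquad \kappa<1,$$
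on a whole neighborhood.

In general norms, the iteration that minimizes the linearized residual has been studied with line searches or under conditions at the solution [10,16], and under regularity conditions [3,13]. Nashed and Chen [14] work in arbitrary Banach spaces, but solve an equation $\Gamma f(x)=0$ in which the outer inverse $\Gamma$ is fixed at the initial point.

The theorem of Xu and Li is proved for Euclidean norms, while both of their examples are computed in the $\ell_1$-norm. This suggests a question that we have not found in the literature: *in which norms does such a criterion hold, and how much can be gained by changing the generalized inverse?*

We prove a criterion whose constant depends only on a convexity constant of the target, and upper bounds that apply to a large class of generalized inverses. For $\mathbb Y=\ell_p^m$, $m\ge2$, the bounds match. The best Kantorovich constant (Definition 2.2) is as follows, up to absolute factors.

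| | least $\ell_p$ residual | least squares residual | best rule |
|---|---|---|---|
| $p=1$ | $0$ | $1/m$ | $1/\log m$ |
| $1<p\le2$ | $p-1$ | $m^{1-2/p}$ | $\max\{p-1,\,1/\log m\}$ |
| $2<p\le\infty$ | $0$ | $m^{2/p-1}$ | $m^{2/p-1}$ |

Here a rule is a selector in the sense of Definition 2.1. Damped methods and methods with memory are not included.

Section 2 contains the definitions and lemmas. The criterion is proved in Section 3 and the upper bounds in Section 4. Section 5 derives the table and gives a quadratic system showing that the criteria of [19] do not carry over to the $\ell_1$-norm.

## 2. Notions and preliminary results

Throughout, $m=\dim\mathbb Y\ge2$.

**Definition 2.1.** A *selector* assigns to each affine subspace $V\subset\mathbb Y$ a point $S(V)\in V$, in such a way that $S(tV)=tS(V)$ for $t>0$. A *Newton sequence* for $S$ satisfies $x_{n+1}=x_n+d_n$, where $d_n$ is a solution of least norm of
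$$f(x_n)+f'(x_n)d=S(V_n),\qquad V_n=f(x_n)+\operatorname{im}f'(x_n).\tag{2.1}$$
We put $Z=\{\xi\in G: f(\xi)=S(f(\xi)+\operatorname{im}f'(\xi))\}$.

No continuity of $S$ is assumed. Homogeneity gives $S(V)=0$ whenever $0\in V$, so (2.1) is the classical method if $f'$ is invertible. If $S$ minimizes a Euclidean norm, then (2.1) is (1.1), provided that $\mathbb X$ is Euclidean or $f'$ is injective. If $S$ minimizes the norm of $\mathbb Y$, then (2.1) uses the metric generalized inverse.

For a linear map $A\ne0$, let $\sigma(A)$ be the largest number such that $\|Ax\|\ge\sigma(A)\operatorname{dist}(x,\ker A)$ for all $x$. In Euclidean spaces $\sigma(A)=1/\|A^\dagger\|$. We write
$$\sigma_0=\sigma(f'(x_0)),\qquad\beta=\|f(x_0)\|/\sigma_0 .$$

**Definition 2.2.** The *Kantorovich constant* $h(S)$ is the supremum of the numbers $h\ge0$ with the following property. For every $\mathbb X$, every $f:\mathbb X\to\mathbb Y$ with Lipschitz derivative of constant positive rank, and every $x_0$ with
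$$\operatorname{Lip}(f')\,\|f(x_0)\|/\sigma_0^2\le h,\tag{2.2}$$
all Newton sequences for $S$ starting at $x_0$ converge.

We always have $h(S)\le1$. Indeed, take a unit vector $y$, and let $f(x)=e^{-x}y$ for $x\ge0$ and $f(x)=(1-x)y$ for $x\le0$. At $x_0=0$ the left side of (2.2) equals $1$, and $x_n=n$.

**Definition 2.3.** Let $N\le\|\cdot\|$ be a norm on $\mathbb Y$. Its *convexity constant* $c(N)$ is the largest $c\ge0$ such that
$$N(y+v)^2+N(y-v)^2\ge2N(y)^2+2c\|v\|^2,\qquad y,v\in\mathbb Y.\tag{2.3}$$
We denote by $S_N$ any selector that picks a point of least $N$-norm.

Taking $y=0$ shows that $c(N)\le1$. Inequality (2.3) says that all the functions $t\mapsto N(y+tv)^2-ct^2\|v\|^2$ are convex. The space $\mathbb Y$ is *2-uniformly convex* if $c(\|\cdot\|)>0$.

The next definition is the hypothesis of [19], with $1/\sigma_0$ in place of $\|f'(x_0)^\dagger\|$ and with a closed ball. Let $L$ be positive and nondecreasing on $[0,R]$. Call a pair $(x,x')$ *admissible* if $\|x-x_0\|+\|x'-x\|\le R$.

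**Definition 2.4.** We say that $f$ satisfies *condition* $(L,R)$ if $\overline{\mathbf B}(x_0,R)\subset G$, $f'(x_0)\ne0$, $\operatorname{rank}f'(x)\le\operatorname{rank}f'(x_0)$ on this ball, and
$$\|f'(x')-f'(x)\|\le\sigma_0\int_{\|x-x_0\|}^{\|x-x_0\|+\|x'-x\|}L(\mu)\,d\mu$$
for all admissible pairs. We then put $\omega=\int_0^RL(\mu)\,d\mu$ and $\lambda=L(R)$.

Our first lemma replaces the perturbation theory of singular values. Its use of the Borsuk–Ulam theorem follows the classical argument of Krein, Krasnosel'skii and Milman on gaps between subspaces.

**Lemma 2.1.** *If $\operatorname{rank}B\le\operatorname{rank}A=r$ and $\delta:=\sigma(A)-\|B-A\|>0$, then $\operatorname{rank}B=r$ and $\sigma(B)\ge\delta$.*

**Proof.** By approximation, we may assume that the norm of $\mathbb X$ is strictly convex. For $y$ in the unit sphere of $\operatorname{im}A$, the least norm solution $x(y)$ of $Ax=y$ is then odd and continuous in $y$, and $\|Bx(y)\|\ge\delta\|x(y)\|>0$.

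An odd continuous map from this sphere to a space of dimension less than $r$ has a zero. Hence $\operatorname{rank}B=r$. For $0\ne z\in\operatorname{im}B$, the same fact applied in $\operatorname{im}B/\mathbb Rz$ gives a $y$ for which $Bx(y)$ is a nonzero multiple of $z$. So $z$ has a preimage of norm at most $\|z\|/\delta$. $\square$

Dividing $f$ by $\sigma_0$ does not change its Newton sequences. **In the rest of this section and in the proofs of Section 3 we assume $\sigma_0=1$.** If condition $(L,R)$ holds with $\omega<1$, then $f'$ has constant rank on the ball by Lemma 2.1, and admissible pairs satisfy
$$\begin{gathered}\sigma(f'(x))\ge1-\omega,\qquad\|f'(x')-f'(x)\|\le\lambda\|x'-x\|,\\ \|f(x')-f(x)-f'(x)(x'-x)\|\le\tfrac\lambda2\|x'-x\|^2.\end{gathered}\tag{2.4}$$

**Lemma 2.2.** *Suppose that condition $(L,R)$ holds with $\omega<\frac12$. Then every admissible pair satisfies*
$$\operatorname{dist}\big(f(x'),\,f(x)+\operatorname{im}f'(x)\big)\le\frac{\lambda}{2(1-2\omega)^2}\|f(x')-f(x)\|^2 .$$

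**Proof.** By continuity in $x'$, we may assume $\|x-x_0\|+\|x'-x\|<R$. Among the points $x''\in\overline{\mathbf B}(x,\|x'-x\|)$ with $f(x'')=f(x')$, choose one nearest to $x$, and put $w=x''-x$.

By the constant rank theorem, each $k\in\ker f'(x'')$ is tangent at $x''$ to a curve on which $f$ is constant. Hence $\|w+tk\|\ge\|w\|-o(t)$, and convexity gives $\|w+k\|\ge\|w\|$. Therefore $\|f'(x'')w\|\ge(1-\omega)\|w\|$.

On the segment $[x,x'']$ we have $\|f'-f'(x'')\|\le\omega$, so $\|f(x')-f(x)\|\ge(1-2\omega)\|w\|$. By (2.4), the distance in question is at most $\lambda\|w\|^2/2$. $\square$

**Lemma 2.3.** *Let $c=c(N)$ and $r=S_N(V)$. Then, for every $y\in\mathbb Y$,*
$$N(y)^2\ge N(r)^2+c\|y-r\|^2-2N(r)\operatorname{dist}(y,V).$$

**Proof.** Let $\delta=\operatorname{dist}(y,V)$ and $z=(1-t)r+ty$ with $0<t<1$. Since $\operatorname{dist}(z,V)=t\delta$, we have $N(z)\ge N(r)-t\delta$. Together with (2.3), this gives
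$$N(r)^2-2tN(r)\delta\le N(z)^2\le(1-t)N(r)^2+tN(y)^2-ct(1-t)\|y-r\|^2 .$$
Subtract $N(r)^2$, divide by $t$, and let $t\to0$. $\square$

## 3. Convergence criterion

In this section $N\le\|\cdot\|$ is a norm with $c=c(N)>0$, the sequence $\{x_n\}$ is any Newton sequence for $S_N$, and $\beta>0$. The norm of $\mathbb X$ is arbitrary. Write $y_n=f(x_n)$, $A_n=f'(x_n)$ and $r_n=y_n+A_nd_n$. Lemma 2.3 with $y=y_n$ gives
$$N(r_n)^2+c\|A_nd_n\|^2\le N(y_n)^2.\tag{3.1}$$

The first theorem has the same conclusions as [19, Theorem 3.1].

**Theorem 3.1.** *Let $\eta=\beta/\sqrt c$, and suppose that $f$ satisfies condition $(L,2\eta)$. If*
$$\omega+\lambda\eta+\sqrt{6\lambda\beta/c}\le1,\tag{3.2}$$
*then $\{x_n\}$ converges to a point $\xi\in Z$, and*
$$\|x_{n+1}-x_n\|\le2^{-n}\|x_1-x_0\|,\qquad\|\xi-x_0\|\le2\|x_1-x_0\|.\tag{3.3}$$

**Proof.** Put $s_n=\|d_n\|$. By (3.1), $s_0\le\|A_0d_0\|\le\eta$. Assume that $s_k\le2^{-k}s_0$ for $k\le n$ and that $N(y_n)\le\beta$; this holds for $n=0$.

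The pair $(x_n,x_{n+1})$ is admissible, so $\|y_{n+1}-r_n\|\le\lambda s_n^2/2$. By (3.1), (2.4) and (3.2),
$$N(y_n)-N(r_n)\ge\frac{c(1-\omega)^2s_n^2}{2\beta}\ge\frac\lambda2s_n^2 .$$
Hence $N(y_{n+1})\le\beta$.

Since $y_{n+1}\in V_{n+1}$ and $r_n+A_nd_{n+1}\in V_n$, we have
$$\operatorname{dist}(r_n,V_{n+1})\le\tfrac\lambda2s_n^2,\qquad\operatorname{dist}(r_{n+1},V_n)\le\tfrac\lambda2s_n^2+\lambda s_ns_{n+1}.$$
Apply Lemma 2.3 to $V_{n+1}$ with $y=r_n$, and to $V_n$ with $y=r_{n+1}$. Adding the two inequalities gives
$$c\|r_{n+1}-r_n\|^2\le\lambda\beta(s_n^2+s_ns_{n+1}).$$
Consequently
$$(1-\omega)s_{n+1}\le\|r_{n+1}-y_{n+1}\|\le\sqrt{\lambda\beta(s_n^2+s_ns_{n+1})/c}+\tfrac\lambda2s_n^2 .$$
If $s_n<2s_{n+1}$, the right side would be less than $(\sqrt{6\lambda\beta/c}+\lambda\eta)s_{n+1}$, contrary to (3.2). Thus $s_{n+1}\le s_n/2$, which completes the induction.

It follows that $x_n$ tends to a point $\xi$, that (3.3) holds, and that $r_n\to f(\xi)$. For each $d\in\mathbb X$ we may pass to the limit in $N(r_n)\le N(y_n+A_nd)$. Hence $f(\xi)$ minimizes $N$ on $f(\xi)+\operatorname{im}f'(\xi)$. The minimizer is unique because $c>0$, so $\xi\in Z$. $\square$

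The second theorem allows any linear rate, and it will give asymptotically exact constants. Its proof follows the familiar pattern of combining a descent inequality with an error bound; compare [6].

**Theorem 3.2.** *Suppose that $f$ satisfies condition $(L,R)$ with $\omega<\frac12$, and that*
$$\theta:=\frac{\lambda\beta}{c(1-2\omega)^2}<1,\qquad2\beta\le R(1-\omega)\sqrt c\,(1-\theta)^{5/2}.\tag{3.4}$$
*Then $\{x_n\}$ converges to a point of $Z\cap\mathbf B(x_0,R)$. With $q=\sqrt{\theta(2-\theta)}$,*
$$\|x_{n+1}-x_n\|\le\frac{\beta q^n}{(1-\omega)\sqrt{c(1-\theta)}}.\tag{3.5}$$

**Proof.** Let $x_0,\dots,x_{k-1}$ be Newton iterates. We temporarily allow a shortened last step $x_k=x_{k-1}+\tau d_{k-1}$ with $0<\tau\le1$, and assume that the polygon $x_0\dots x_k$ has length at most $R$. We shall prove (3.5) for $n<k$. Put
$$\varphi_n=N(y_n),\qquad D_n=\|A_n(x_{n+1}-x_n)\|,\qquad\nu_n=N\big(y_n+A_n(x_{n+1}-x_n)\big).$$
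By (3.1) and (2.4),
$$\nu_n^2+cD_n^2\le\varphi_n^2,\qquad\varphi_{n+1}\le\nu_n+\frac{c\theta}{2\beta}D_n^2 .$$
For the shortened step, the first inequality also uses the convexity of $N^2$ and $\tau^2\le\tau$. By induction $\varphi_{n+1}\le\varphi_n\le\beta$, and hence
$$\varphi_{n+1}^2\le\nu_n^2+c\theta D_n^2,\qquad\varphi_n^2-\varphi_{n+1}^2\ge c(1-\theta)D_n^2.\tag{3.6}$$

Let $n\le k-2$ and $s=\|y_k-r_n\|$. The pair $(x_n,x_k)$ is admissible, and $\|y_k-y_n\|\le s+D_n$. Lemmas 2.2 and 2.3 give
$$\varphi_k^2\ge\nu_n^2+cs^2-c\theta(s+D_n)^2\ge\nu_n^2-\frac{c\theta}{1-\theta}D_n^2 .$$
Set $\Delta_n=\varphi_n^2-\varphi_k^2\ge0$. Using (3.6) and $1-q^2=(1-\theta)^2$, we obtain
$$\Delta_{n+1}\le\frac{cq^2}{1-\theta}D_n^2\le\frac{q^2}{1-q^2}(\Delta_n-\Delta_{n+1}),$$
that is, $\Delta_{n+1}\le q^2\Delta_n$. Thus $c(1-\theta)D_n^2\le\Delta_n\le q^{2n}\beta^2$ for all $n<k$, which gives (3.5).

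Since $1-q>(1-\theta)^2/2$, the right sides of (3.5), summed over all $n\ge0$, total less than $R$. So no such polygon has length exactly $R$. The length of the Newton path therefore never reaches $R$, and (3.5) holds for all $n$. The limit lies in $Z$ as in Theorem 3.1. $\square$

**Corollary 3.1.** $h(S_N)\ge\max\{c/12,\ c(1-7c^{1/7})\}$.

**Proof.** Let $L$ be constant. If $L\beta\le c/12$, the left side of (3.2) is at most $\frac14+\frac1{\sqrt2}<1$.

For the second bound put $\varepsilon=(4c)^{1/7}$, so that $5\varepsilon\le7c^{1/7}$. We may assume $\varepsilon<\frac15$. Take $R=\varepsilon/L$. If $L\beta\le c(1-5\varepsilon)$, then $L\beta\le c(1-\varepsilon)(1-2\varepsilon)^2$. Hence $\theta\le1-\varepsilon$ and
$$2L\beta\le2c(1-\varepsilon)=(1-\varepsilon)\sqrt c\,\varepsilon^{7/2}.$$
So (3.4) holds. $\square$

## 4. Optimality of the criterion

We bound $h(S)$ from above by constructing cycles of period two. All systems in this section have injective derivatives, so $S$ alone determines their Newton sequences.

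**Lemma 4.1.** *Let $S$ be a selector with $h=h(S)>0$, and let $\Lambda=1+8/h$. Define $J:\mathbb Y^*\to\mathbb Y$ by $J0=0$ and $J\phi=\|\phi\|^2S(\{\phi=1\})$ for $\phi\ne0$. Then $J$ is continuous, $\phi(J\phi)=\|\phi\|^2$, and*
$$\chi\big(J(\phi+\chi)-J\phi\big)\le\Lambda\|\chi\|^2,\qquad\phi,\chi\in\mathbb Y^*.\tag{4.1}$$

**Proof.** The identity $\phi(J\phi)=\|\phi\|^2$ is immediate.

*Step 1: two hyperplanes.* Fix $\phi$ with $\|\phi\|=1$, and choose $z$ with $\phi(z)=\|z\|=1$. Let $\mathbb X=\ker\phi$, with the norm induced by $\mathbb Y$. Put $H_1=z+\mathbb X$, and write $p_1=S(H_1)=x_1+z$.

For small $\chi$, put $\psi=\phi+\chi$ and $H_2=\{\psi=\psi(p_1)\}$. Then
$$H_2=\{x+(1+g(x-x_1))z:x\in\mathbb X\},\qquad g=-\chi|_{\mathbb X}/\psi(z),$$
and $\varepsilon:=\|g\|\le\|\chi\|/(1-\|\chi\|)$. Write $p_2=S(H_2)=x_2+(1+g(x_2-x_1))z$ and $\rho=\|x_2-x_1\|$. We claim that
$$h\rho\le8\varepsilon(1+2\rho).\tag{4.2}$$

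*Step 2: the cycle.* We may assume $\rho>0$, and hence $\varepsilon>0$. Choose a unit functional $u\in\mathbb X^*$ with $u(x_2-x_1)=\rho$. Let $a(s)=\cos^2(\pi s/2)$ for $|s|\le1$ and $a(s)=0$ otherwise, and let $b(t)=\frac12\sin2t$. Define
$$k(x)=\varepsilon\rho\,a\Big(\frac{u(x-x_1)}\rho\Big)\,b\Big(\frac{g(x-x_1)}{\varepsilon\rho}\Big),\qquad f(x)=x+(1+k(x))z .$$
The derivative $f'$ is injective everywhere. The arguments of $a$ and $b$ are $1/\rho$-Lipschitz in $x$, so
$$\operatorname{Lip}(f')\le\Big(\frac{\pi^2}4+\pi+2\Big)\frac\varepsilon\rho<\frac{8\varepsilon}\rho .$$

Since $k(x_1)=0$ and $k'(x_1)=g$, the affine space in (2.1) at $x_1$ is $H_2$. Newton's method therefore sends $x_1$ to $x_2$. Wherever $|u(x-x_1)|\ge\rho$, both $k$ and $k'$ vanish, the affine space is $H_1$, and $x$ is sent to $x_1$.

This last condition holds at $x_2$. It also holds at one of the points $0$ and $2(x_2-x_1)$, because their $u$-values differ by $2\rho$. Call that point $x_0$. Its Newton sequence is $x_0,x_1,x_2,x_1,x_2,\dots$, while $\sigma_0=1$ and $\|f(x_0)\|\le1+2\rho$. Definition 2.2 gives (4.2).

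*Step 3: the inequality.* Let $\chi\to0$. By (4.2),
$$\|p_2-p_1\|\le(1+\varepsilon)\rho\le(8/h+o(1))\|\chi\|.$$
We have $J\phi=p_1$, and the homogeneity of $S$ gives $J\psi=tp_2$, where
$$t=\frac{\|\psi\|^2}{1+\chi(p_1)}=1+2\delta-\chi(p_1)+o(\|\chi\|),\qquad\delta=\|\psi\|-1 .$$
Thus $J$ is continuous at $\phi$. Since $2\delta\chi(p_1)-\chi(p_1)^2\le\delta^2\le\|\chi\|^2$,
$$\chi(J\psi-J\phi)=t\,\chi(p_2-p_1)+(t-1)\chi(p_1)\le(\Lambda+o(1))\|\chi\|^2 .$$

The map $J$ is positively homogeneous, so continuity and this local estimate hold at every $\phi\ne0$. They also hold at $0$, because $J$ is bounded on the unit sphere and $\chi(J\chi)=\|\chi\|^2$. For arbitrary $\phi$ and $\chi$, the continuous function $s\mapsto\chi(J(\phi+s\chi))$ therefore has upper right derivative at most $\Lambda\|\chi\|^2$ everywhere. This proves (4.1). $\square$

The *type 2 constant* $T(\mathbb Y^*)$ is the least $T$ such that $\mathbb E\|\sum\epsilon_i\phi_i\|^2\le T^2\sum\|\phi_i\|^2$ for all finite families in $\mathbb Y^*$, where the $\epsilon_i$ are independent uniform signs.

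**Theorem 4.1.** *Every selector satisfies $h(S)\le9/T(\mathbb Y^*)^2$.*

**Proof.** Assume $h=h(S)>0$. Put $\Phi=\sum\epsilon_i\phi_i$ and $\Phi_i=\Phi-\epsilon_i\phi_i$. By Lemma 4.1,
$$\mathbb E\|\Phi\|^2=\sum_i\mathbb E\,\epsilon_i\phi_i(J\Phi)=\frac12\sum_i\mathbb E\,\phi_i\big(J(\Phi_i+\phi_i)-J(\Phi_i-\phi_i)\big)\le\Lambda\sum_i\|\phi_i\|^2 .$$
Since $h\le1$, we have $\Lambda\le9/h$. $\square$

For the two standard selectors, a construction in a plane gives a more precise bound.

**Lemma 4.2.** *Let $y,e$ be linearly independent unit vectors, and define $s(\tau)$ by*
$$S\big(y+\mathbb R(e+\tau y)\big)=y+s(\tau)(e+\tau y).$$
*If $s'(0)$ exists and $\nu:=s(0)^2-s'(0)>0$, then $h(S)\le1/\nu$.*

**Proof.** For small $\tau>0$ put
$$t=\frac{1+\tau s(\tau)}{1-\tau s(-\tau)},\qquad a=s(\tau),\qquad b=t\,s(-\tau).$$
Then $t-1=\tau(a+b)$ and $b-a=2\nu\tau+o(\tau)>0$. The first identity shows that
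$$k(x)=\begin{cases}t-\tau x,&x\le a,\\ t-\tau x+\tau(x-a)^2/(b-a),&a\le x\le b,\\ 1+\tau x,&x\ge b\end{cases}$$
is continuously differentiable. Let $f(x)=xe+k(x)y$ for $x\in\mathbb R$.

For $x\ge b$ the affine space in (2.1) is $y+\mathbb R(e+\tau y)$, so $x$ is sent to $a$. For $x\le a$ it is $t(y+\mathbb R(e-\tau y))$, so $x$ is sent to $b$. Hence the Newton sequence starting at any point outside $(a,b)$ diverges.

Let $x_0$ be such a point nearest to $0$. As $\tau\to0$, we have $x_0\to0$, $f(x_0)\to y$, $f'(x_0)\to e$, and $\operatorname{Lip}(f')=2\tau/(b-a)\to1/\nu$. $\square$

**Theorem 4.2.** *Let $N$ be either the norm of $\mathbb Y$, or a Euclidean norm scaled so that $\max_{\|y\|=1}N(y)=1$. Let $c=c(N)$. Then*
$$\max\Big\{\frac c{12},\ c(1-7c^{1/7})\Big\}\le h(S_N)\le\min\Big\{1,\frac c{1-c}\Big\}\le2c .$$
*In particular, $h(S_N)>0$ if and only if $c>0$, and $h(S_N)/c\to1$ as $c\to0^+$, uniformly in $\mathbb Y$.*

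**Proof.** The lower bound is Corollary 3.1. For the upper bound we may assume $c<1$ and $h=h(S_N)>0$.

*Case 1: $N$ is Euclidean,* with inner product $\langle\cdot,\cdot\rangle$. Here $c=\min_{\|e\|=1}N(e)^2$. Choose $y,e$ with $\|y\|=\|e\|=1$, $N(y)=1$ and $N(e)^2=c$. They are independent because $c<1$.

A norming functional $\phi$ of $e$ satisfies $\phi\le\|\cdot\|\le N/\sqrt c$, with equality at $e$. Hence $\phi=\langle e,\cdot\rangle/c$, and so $|\langle e,y\rangle|\le c$. In Lemma 4.2 we have
$$s(\tau)=-\frac{\langle y,e+\tau y\rangle}{N(e+\tau y)^2},\qquad|s(0)|\le1,\qquad s'(0)=2s(0)^2-\frac1c .$$
Therefore $\nu\ge1/c-1$, as required.

*Case 2: $N=\|\cdot\|$.* We first show that $c>0$. Here $\|J\phi\|=\|\phi\|$, so $J\phi$ is a subgradient of $\frac12\|\cdot\|^2$ at $\phi$. Integrating (4.1) along segments gives
$$\|\phi+\chi\|^2+\|\phi-\chi\|^2\le2\|\phi\|^2+2\Lambda\|\chi\|^2 .$$
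We now use the standard duality between smoothness and convexity (see [2]). Given $y$ and $v$, choose $\phi,\chi$ with $\phi(y)=\|y\|^2=\|\phi\|^2$ and $\Lambda\chi(v)=\|v\|^2=\Lambda^2\|\chi\|^2$. Adding the two inequalities
$$\|y\pm v\|^2\ge2(\phi\pm\chi)(y\pm v)-\|\phi\pm\chi\|^2$$
yields (2.3) with constant $1/\Lambda$. So $c>0$.

Next let $z,v$ be independent, and put $F(t)=\|z+tv\|^2$. This convex function has a second order Taylor expansion at almost every $t_0$. Fix such a point, and let $y=(z+t_0v)/\|z+t_0v\|$. By homogeneity,
$$\|y+tv\|^2=1+2at+\tfrac12F''(t_0)t^2+o(t^2)$$
for some $a$. Write $v=ay+\rho e$ with $\|e\|=1$ and $\rho>0$. Since $y+tv=(1+at)\big(y+\frac{\rho t}{1+at}e\big)$, we get
$$\|y+xe\|=1+\tfrac\kappa2x^2+o(x^2),\qquad\text{where }\ a^2+\kappa\rho^2=\tfrac12F''(t_0).$$
By (2.3), $\kappa\ge c>0$. Hence $s(0)=0$ in Lemma 4.2.

As $\tau\to0$, the convex functions $u\mapsto\tau^{-2}(\|y+\tau u(e+\tau y)\|-1)$ converge pointwise to $u+\kappa u^2/2$. Their minimizers $s(\tau)/\tau$ therefore converge to $-1/\kappa$, and Lemma 4.2 gives $h\le\kappa$. By the Cauchy–Schwarz inequality,
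$$\|v\|^2\le(|a|+\rho)^2\le\Big(1+\frac1h\Big)(a^2+h\rho^2)\le\frac{1+h}{2h}F''(t_0).$$

The singular part of $F''$ is nonnegative, so $F(t)-\frac h{1+h}\|v\|^2t^2$ is convex. By continuity, this remains true for dependent $z,v$. Thus $c\ge h/(1+h)$, that is, $h\le c/(1-c)$. $\square$

## 5. Applications

Let $h^*(\mathbb Y)$ be the supremum of $h(S)$ over all selectors, and let $p'$ denote the exponent conjugate to $p$. We use the inequality
$$\|y+v\|_q^2+\|y-v\|_q^2\ge2\|y\|_q^2+2(q-1)\|v\|_q^2,\qquad1<q\le2,\tag{5.1}$$
for which see [2]. Replacing $\ell_1$ by $\ell_q$ with $q-1$ of order $1/\log m$ is a device familiar from mirror descent [15]. Part (iii) below shows that, up to an absolute factor, no selector does better.

**Corollary 5.1.** *Let $\mathbb Y=\ell_p^m$ with $1\le p\le\infty$ and $m\ge2$.*

(i) *Let $S$ minimize the $\ell_p$-norm. If $1<p\le2$, then $(p-1)/12\le h(S)\le2(p-1)$, and $h(S)\sim p-1$ as $p\to1$. For all other $p$, $h(S)=0$.*

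(ii) *Let $S$ minimize the $\ell_2$-norm, and put $c=m^{-|1-2/p|}$. Then $c/12\le h(S)\le2c$. For fixed $p\ne2$, $h(S)\sim c$ as $m\to\infty$.*

(iii) *If $p\le2$ and $M=\min\{p',2\log_2m\}$, then $1/(24M)\le h^*(\mathbb Y)\le72/M$.*

(iv) *If $p\ge2$, then $m^{2/p-1}/12\le h^*(\mathbb Y)\le9m^{2/p-1}$.*

*Consequently $\inf_mh^*(\ell_p^m)>0$ if and only if $1<p\le2$.*

**Proof.** (i) For $p\le2$, taking $y=e_1+e_2$ and $v=t(e_1-e_2)$ with $t\to0$ gives $c(\|\cdot\|_p)\le p-1$. Equality follows from (5.1). For $p>2$, taking $y=e_1$ and $v=te_2$ gives $c(\|\cdot\|_p)=0$. Now apply Theorem 4.2.

(ii) The ratio of the minimum to the maximum of $\|\cdot\|_2^2$ on the unit sphere of $\ell_p^m$ is $m^{-|1-2/p|}$. Apply Theorem 4.2.

(iii) Choose $q\in[p,2]$ with $q'=M$, and let $N=\|\cdot\|_q$. By (5.1) and Hölder's inequality,
$$c(N)\ge(q-1)\,m^{-2(1/q'-1/p')}\ge\frac1{2M}.$$
Corollary 3.1 gives the lower bound.

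For the upper bound let $k=\lfloor M/2\rfloor$, so that $k\ge M/4$ and $2^k\le m$. Index $2^k$ of the coordinates by $\{-1,1\}^k$. Let $\phi_i$ be the $i$th coordinate function on this set, extended by zero. Then $\|\phi_i\|_{p'}^2=4^{k/p'}\le2$, and every signed sum of $\phi_1,\dots,\phi_k$ has an entry equal to $k$. Hence $T(\mathbb Y^*)^2\ge k/2\ge M/8$, and Theorem 4.1 applies.

(iv) The lower bound follows from (ii). The unit vectors of $\ell_{p'}^m$ give $T(\mathbb Y^*)^2\ge m^{1-2/p}$, and Theorem 4.1 applies again. $\square$

**Remark 5.1.** For a general target we have proved
$$\tfrac1{12}\sup_Nc(N)\le h^*(\mathbb Y)\le9/T(\mathbb Y^*)^2 .$$
We do not know whether $h^*(\mathbb Y)$ is comparable to one of these two bounds for every $\mathbb Y$.

Theorem 3.1 also gives a criterion of Smale's type.

**Corollary 5.2.** *Let $c=c(N)>0$, $\gamma>0$ and $0<\beta\gamma\le c/28$. Suppose that $f$ satisfies condition $(L,2\beta/\sqrt c)$ with $L(\mu)=2\gamma/(1-\gamma\mu)^3$. Then every Newton sequence for $S_N$ starting at $x_0$ converges to a point of $Z$ and satisfies (3.3).*

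**Proof.** Here $\gamma R\le1/14$. Hence $\omega\le27/169<0.16$ and $\lambda\eta\le\lambda\beta/c\le196/2197<0.09$. Since $0.16+0.09+\sqrt{0.54}<1$, condition (3.2) holds. $\square$

We close with two explicit cycles in the $\ell_1$-norm.

**Example 5.1.** Let $n=m-1$, and give $\mathbb R^2$ and $\mathbb R^m$ the $\ell_1$-norm. With $w=t-s$, define
$$f(t,s)=\Big(\frac wn,\dots,\frac wn,\ v+\frac{w^2}2\Big)^T,\qquad v=\frac1n+\frac3{2n^2}.$$
The derivative has rank one everywhere, and $\operatorname{Lip}(f')=1$. The Moore–Penrose iteration (1.1) acts on $w$ by
$$w\mapsto-w\,\frac{v-w^2/2}{1/n+w^2},$$
which interchanges $1/n$ and $-1/n$. At $x_0=(1/n,0)^T$, in the induced operator norms,
$$\|f'(x_0)\|=\frac mn,\qquad\|f'(x_0)^\dagger\|=\frac nm,\qquad\|f(x_0)\|=\frac{2m}{n^2}.$$

In the notation of [19], this gives $K=1$, $K\delta_1=2/m$ and $K\alpha=1/m$. For $m=50$, the conditions $K\delta_1\le0.0519\ldots$ and $K\alpha\le0.0223\ldots$ of [19, Corollaries 4.2 and 4.4] both hold, and yet (1.1) diverges. The assumption in those results that the norms are Euclidean therefore cannot be dropped.

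**Example 5.2.** Minimizing the $\ell_1$ residual fails already for $m=2$, in line with the known role of strong uniqueness for polyhedral norms [10]. For $0<\varepsilon<\frac12$, define $f:\mathbb R\to\ell_1^2$ by
$$f(x)=(v+x+x^2,\ v-x+x^2)^T,\qquad v=\varepsilon+3\varepsilon^2 .$$
At $x=\varepsilon$, the least $\ell_1$ residual is obtained by making the first linearized coordinate vanish, and this sends $\varepsilon$ to $-\varepsilon$. By symmetry, $-\varepsilon$ is sent to $\varepsilon$. At $x_0=\varepsilon$, the left side of (2.2) equals $2\varepsilon+8\varepsilon^2$, which is arbitrarily small.
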